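# Robust sets of K spanning trees with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge costs of a network lie in given intervals. We prepare $K$ spanning trees, use the cheapest of them once the costs are known, and minimize the worst case deviation from a minimum spanning tree. For $K=1$ this is the robust spanning tree problem, where the midpoint tree is a 2-approximation. We extend that theorem to every $K$: for $0<\varepsilon\le1$, some $K$ trees within $O(\varepsilon^{-2}\log 2K)$ exchanges of the midpoint tree are within a factor $2+\varepsilon$ of the best $K$ trees. This leads to a deterministic $(2+\varepsilon)$-approximation whose running time is a function of $K$ and $\varepsilon$ times a fixed polynomial. In randomized time polynomial in both $K$ and the input size, we obtain ratio $O(\log^*K)$ with $K$ trees, and ratio 29 with $O(K\log K)$ trees. The results hold for matroids given by an independence oracle. In that model no constant ratio below 2 is possible in polynomial time, for any fixed $K$.

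*Keywords:* Spanning tree; Interval data; Minmax regret; $K$-adaptability; Approximation algorithms

## 1. Introduction

This paper asks how to choose a few spanning trees that together protect a network against interval uncertainty in its edge costs. Consider a node that must broadcast over links with fluctuating delays. Installing a new tree for every traffic pattern may be impractical, but the routers can store $K$ trees and switch among them. We would like one of the stored trees to be nearly optimal whatever the delays are.

Both extremes of this question appear in the paper of Yaman, Karaşan and Pınar [18]. Their *robust spanning tree* is a single tree whose worst deviation from the optimum is least. Their *unionwise permanent set* contains an optimal tree for every scenario, and may need exponentially many trees. We treat the whole range between the two. Let $R_K$ be the least worst case deviation attainable with $K$ trees, and let $0<\varepsilon\le1$. We prove the following.

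1. Deviation at most $(2+\varepsilon)R_K$ is attained by $K$ trees that each differ from the midpoint tree in $O(\varepsilon^{-2}\log 2K)$ edges, however large the graph is (Corollary 2.1).
2. A set of $K$ trees with deviation at most $(2+\varepsilon)R_K$ can be found deterministically in time $2^{O(\varepsilon^{-2}K\log^2(2K/\varepsilon))}$ times a fixed polynomial (Theorem 3.1).
3. For $K\ge2$, randomized algorithms that are polynomial in $K$ and the input size find $K$ trees with deviation $O(\log^*K)R_K$, or $O(K\log K)$ trees with deviation at most $29R_K$ (Theorem 3.3). Here $\log^*$ is the iterated logarithm.

These results hold for all matroids, and for matroids given by an oracle the constant 2 cannot be lowered.

The case $K=1$ has been studied extensively. It is NP-hard [2,3], and it is NP-hard to approximate within 1.0025 [12]. Kasperski and Zieliński [11] proved that an optimal solution for the interval midpoints is a 2-approximation. Their argument applies to every polynomially solvable 0–1 problem. We show that at this level of generality no finite ratio is possible for $K=3$ unless NP = RP, so the structure of trees has to be used.

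Preparing several solutions is known as $K$-adaptability or min-max-min optimization. Buchheim and Kurtz [4] and Kurtz [14] give algorithms and guarantees for the worst case *cost*. With interval data that criterion gains nothing from additional solutions, since the upper bounds form a worst scenario for all of them. The deviation (regret) criterion used here was studied by Crema [7] through mathematical programming, and recently for Markov decision processes in [15]. Drygala et al. [8] obtain a constant ratio for the *expected* value of the best of $K$ independent sets of a matroid, under independent 0–1 values. We know of no published approximation ratio for our problem when $K\ge2$.

We now fix notation. The graph $G=(V,E)$ is connected and may have parallel edges. Edge $e$ has integer bounds $l_e\le u_e$ and width $w_e=u_e-l_e$. A *scenario* is a vector $c$ with $l\le c\le u$. It is *extreme* if every cost is at one of its bounds. "Tree" means spanning tree. We identify trees with their incidence vectors and write $c(X)=\sum_{e\in X}c_e$. Let $T(c)$ be the tree found by Kruskal's algorithm, with ties broken by a fixed order of the edges. The *midpoint tree* is $T_0=T((l+u)/2)$. For a nonempty set $\mathcal S$ of trees, put
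$$r(T,c)=c(T)-c(T(c)),\qquad R(\mathcal S)=\max_c\min_{T\in\mathcal S}r(T,c),\qquad R_K=\min_{|\mathcal S|\le K}R(\mathcal S).$$
Moving the costs on $T(c)$ to their lower bounds and all others to their upper bounds decreases no $r(T,c)$; this is the argument of [18, Theorem 2.1]. Hence $R(\mathcal S)$ is attained at an extreme scenario and is an integer.

We use two standard facts about the greedy algorithm.

* **(G1)** When one cost $c_e$ is lowered, either $T(c)$ is unchanged, or $e$ enters and one edge leaves. When $c_e$ is raised, either $T(c)$ is unchanged, or $e$ leaves and one edge enters.
* **(G2)** As a function of $c_e$, the minimum tree cost has slope 1 below a threshold $\theta_e\in[-\infty,\infty]$ and slope 0 above it. The threshold is a nondecreasing function of the other costs.

Both facts hold for matroid bases, and our positive results use no property special to graphs.

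Section 2 shows that the intervals can be narrowed at a controlled loss and derives result 1. Section 3 gives the algorithms and the lower bounds. Section 4 states what remains open.

## 2. Inner trees

In this section we study the trees that can still be optimal after every interval is trimmed at both ends. We show that they contain a good set of $K$ trees, and that they lie close to one another.

### 2.1. Narrowed intervals

Fix $\gamma>0$ and put $\sigma_e=\min\{\gamma,w_e/2\}$.

**Definition 2.1.** A scenario $b$ is *inner* if $l+\sigma\le b\le u-\sigma$, and $T(b)$ is then an *inner tree*. For a tree $Z$, let $b^Z$ equal $l+\sigma$ on $Z$ and $u-\sigma$ elsewhere. The *projection* of $Z$ is $\hat Z=T(b^Z)$.

Call $e$ *wide* if $w_e>2\gamma$. Inner scenarios differ only on wide edges, and wide edges have $\sigma_e=\gamma$. The midpoint tree is always inner. The first lemma says that $\hat Z$ is a nearest inner tree to $Z$.

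**Lemma 2.1.** *For every tree $Z$ and inner scenario $b$, we have $b(\hat Z)\le b(Z)$ and $\sigma(Z\triangle\hat Z)\le\sigma(Z\triangle T(b))$.*

**Proof.** We have $b\le b^Z$ outside $Z$ and $b\ge b^Z$ on $Z$. Hence $b(\hat Z)-b(Z)\le b^Z(\hat Z)-b^Z(Z)\le0$.

Now change $b$ into $b^Z$ one coordinate at a time. Each change lowers a wide edge of $Z$ or raises a wide edge outside $Z$. If the greedy tree changes, then by (G1) this edge leaves its symmetric difference with $Z$, which saves $\gamma$. One other edge changes status, which costs at most $\gamma$. So the $\sigma$-weight of the symmetric difference never increases. □

We need the following theorem of Chekuri, Vondrák and Zenklusen [5]. For every point $p$ in the base polytope of a matroid, there is a random base $\mathbf T$ with $\mathbb E\mathbf T=p$ such that, for all $F\subseteq E$,
$$\Pr[F\subseteq\mathbf T]\le\prod_{e\in F}p_e,\qquad \Pr[F\cap\mathbf T=\emptyset]\le\prod_{e\in F}(1-p_e).\tag{1}$$

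The next lemma shows that, near an inner scenario, a single member of a good set can compete with any two given trees at once.

**Lemma 2.2.** *Let $|\mathcal S|\le K$ and $R(\mathcal S)\le\delta$. Let $b$ be an inner scenario, and put $h(v)=\sum_e(b_ev_e+\sigma_e|v_e|)$. For any trees $X,Y$ there is $Z\in\mathcal S$ with*
$$h(Z-X)+h(Z-Y)\le2\bigl(\sqrt\delta+2\sqrt{\gamma\ln K}\bigr)^2.$$

**Proof.** The box $B=[b-\sigma,b+\sigma]$ consists of scenarios, and $h(v)=\max_{c\in B}c\cdot v$. Thus $h$ is subadditive. Let $P$ be the spanning tree polytope and $p_0=(X+Y)/2$. For a tree $Z$, the map $p\mapsto h(Z-p)$ is affine on $P$, so the left side of the claim equals $2h(Z-p_0)$.

Choose $p$ to minimize $b\cdot p$ over the nonempty compact set $\{p\in P:h(p-p_0)\le0\}$. Then $h(Z-p_0)\le h(Z-p)$ for every $Z$. No $p'\in P$ has $h(p'-p)<0$, since such a point would lie in the same set and satisfy $b\cdot p'<b\cdot p$. Hence
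$$\min_{p'\in P}\max_{c\in B}c\cdot(p'-p)=0.$$
By the minimax theorem, there is $c^*\in B$ for which $p$ has minimum cost in $P$.

Take $\mathbf T$ as in (1). Its expected $c^*$-cost is the minimum, so it is almost surely a minimum tree for $c^*$. Therefore
$$h(Z-\mathbf T)=r(Z,c^*)+\sum_{e\in Z\setminus\mathbf T}(b_e+\sigma_e-c_e^*)+\sum_{e\in\mathbf T\setminus Z}(c_e^*-b_e+\sigma_e).\tag{2}$$
Each of the two sums has the form $\xi=\sum_e\alpha_e\xi_e$, with constants $\alpha_e\in[0,2\gamma]$ and random $\xi_e\in\{0,1\}$. Within either sum, (1) gives $\mathbb E\prod_{e\in F}(1-\xi_e)\le\prod_{e\in F}\mathbb E(1-\xi_e)$.

For $\lambda>0$, the variable $\exp(-2\lambda\alpha_e\xi_e)$ is a nonnegative combination of $1$ and $1-\xi_e$. Expanding the product and using $1-\exp(-x)\ge x/(1+x)$, we get
$$\mathbb E\exp(-2\lambda\xi)\le\prod_e\Bigl(1-\bigl(1-\exp(-2\lambda\alpha_e)\bigr)\mathbb E\xi_e\Bigr)\le\exp\Bigl(-\frac{2\lambda\,\mathbb E\xi}{1+4\gamma\lambda}\Bigr).$$
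Apply the Cauchy–Schwarz inequality to the two sums in (2). Since $r(Z,c^*)\ge0$ and $\mathbb E\,h(Z-\mathbf T)=h(Z-p)$,
$$\mathbb E\exp\bigl(-\lambda h(Z-\mathbf T)\bigr)\le\exp\Bigl(-\frac{\lambda h(Z-p)}{1+4\gamma\lambda}\Bigr).\tag{3}$$

For each outcome of $\mathbf T$, let $c$ equal $b-\sigma$ on $\mathbf T$ and $b+\sigma$ elsewhere. Then $h(Z-\mathbf T)=c(Z)-c(\mathbf T)\le r(Z,c)$, and this is at most $\delta$ for some $Z\in\mathcal S$. So the left sides of (3), summed over $\mathcal S$, total at least $\exp(-\lambda\delta)$. It follows that
$$\min_{Z\in\mathcal S}h(Z-p)\le(1+4\gamma\lambda)\Bigl(\delta+\frac{\ln K}{\lambda}\Bigr).$$
The infimum of the right side over $\lambda>0$ is $(\sqrt\delta+2\sqrt{\gamma\ln K})^2$. □

**Theorem 2.1.** *If $|\mathcal S|\le K$ and $R(\mathcal S)\le\delta$, then*
$$R(\{\hat Z:Z\in\mathcal S\})\le2\bigl(\sqrt\delta+2\sqrt{\gamma\ln K}\bigr)^2.$$

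**Proof.** Given a scenario $c$, choose an inner scenario $b$ with $|c_e-b_e|\le\sigma_e$ for all $e$. Put $X=T(b)$ and $Y=T(c)$, and take $Z$ from Lemma 2.2. Then $c(Z)-c(Y)\le h(Z-Y)$. By Lemma 2.1 and $b(Z)\ge b(X)$,
$$c(\hat Z)-c(Z)\le b(\hat Z)-b(Z)+\sigma(Z\triangle\hat Z)\le\sigma(Z\triangle X)\le h(Z-X).$$
Adding the two inequalities bounds $r(\hat Z,c)$ as required. □

For $K=1$ and large $\gamma$, the only inner tree is $T_0$. Theorem 2.1 then reduces to the midpoint theorem of [11] for trees.

### 2.2. The distance between inner trees

If two inner trees are far apart, many edges can be forced in or out independently. A small set of trees cannot follow all of these choices.

**Lemma 2.3.** *If $R_K\le\delta$, then any two inner trees $X,Y$ satisfy $|X\triangle Y|\le10(\log_2K+\delta/\gamma)$.*

**Proof.** Let $b^+=u-\sigma$, $T^+=T(b^+)$ and $A=X\setminus T^+$. By (G1), $X=T(b^X)$ and all edges of $A$ are wide.

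For $A'\subseteq A$, obtain $b'$ from $b^+$ by lowering the edges of $A'$ to $l+\sigma$. By (G1), $T(b')\subseteq T^+\cup A'$. The vector $b'$ also arises from $b^X$ by raising edges outside $A'$, so $A'\subseteq T(b')$. Hence $T(b')\cap A=A'$.

Obtain a scenario $c'$ from $b'$ by subtracting $\gamma$ on $A'$ and adding $\gamma$ on $A\setminus A'$. For every tree $Z$,
$$r(Z,c')\ge c'(Z)-c'(T(b'))\ge\gamma\,|(Z\cap A)\triangle A'|.$$
Thus, if $\mathcal S$ attains $R_K$, every $A'$ is within Hamming distance $\delta/\gamma$ of $Z\cap A$ for some $Z\in\mathcal S$. The usual count for covering codes gives
$$2^{|A|-\delta/\gamma}\le\sum_{Z\in\mathcal S}\sum_{A'\subseteq A}2^{-|(Z\cap A)\triangle A'|}\le K(3/2)^{|A|}.$$
Since $\log_2(4/3)>2/5$, we obtain $|X\triangle T^+|=2|A|\le5(\log_2K+\delta/\gamma)$. The same bound holds for $Y$. □

**Corollary 2.1.** *Let $0<\varepsilon\le1$ and $k=\lceil1010\,\varepsilon^{-2}\log_2(2K)\rceil$. There is a set $\mathcal S$ of at most $K$ trees with $R(\mathcal S)\le(2+\varepsilon)R_K$ and $|T\triangle T_0|\le k$ for every $T\in\mathcal S$.*

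**Proof.** Put $\delta=\max\{R_K,1/4\}$ and $\gamma=\varepsilon^2\delta/(100\log_2(2K))$, and project an optimal set. By Theorem 2.1, its deviation becomes at most $2(1+\varepsilon/5)^2\delta\le(2+\varepsilon)\delta$. If $R_K=0$, this is less than 1, so the deviation is zero. Lemma 2.3 bounds the distance to $T_0$. □

## 3. Robust sets of trees

This section turns Corollary 2.1 into algorithms. We first describe the scenarios through two submodular functions. We then use these functions to preprocess the graph when $K$ is small, and to generate polynomially many candidate trees for arbitrary $K$. The section ends with two lower bounds.

### 3.1. Two submodular functions

Let $c^\emptyset$ equal $l$ on $T_0$ and $u$ elsewhere. For $J\subseteq E$, obtain $c^J$ from $c^\emptyset$ by moving each edge of $J$ to its opposite bound. These are exactly the extreme scenarios. Write $D(T)=T\triangle T_0$. The saving of $T$ over $T_0$ is
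$$g(T,J):=c^J(T_0)-c^J(T)=g(T,\emptyset)+w(J\cap D(T)).\tag{4}$$
Put $\psi(J)=\max_Tg(T,J)$, so that $r(T,c^J)=\psi(J)-g(T,J)$. For $I\subseteq E$, let $T_I=T(c^I)$. By (4),
$$r(T_I,c^J)\le\psi(J)-\psi(I)+w(I\setminus J).\tag{5}$$
Finally, put $E_1=T_0$ and $E_2=E\setminus T_0$, and define
$$\varphi_i(A)=\psi(A\cup E_{3-i})\qquad(A\subseteq E_i).$$

**Lemma 3.1.** *For $e\in E_i\setminus J$, the increment $\psi(J+e)-\psi(J)$ is nonnegative. It does not increase when other edges of $E_i$ are added to $J$, and it does not decrease when edges of $E_{3-i}$ are added. Consequently $\varphi_1$ and $\varphi_2$ are monotone and submodular, and for $I\subseteq J$,*
$$\psi(J)-\psi(I)\le\sum_{i=1}^2\bigl(\varphi_i(J\cap E_i)-\varphi_i(I\cap E_i)\bigr).\tag{6}$$

**Proof.** By (G2), the increment is the length of the part of $[l_e,u_e]$ above $\theta_e$ if $e\in E_1$, and of the part below $\theta_e$ if $e\in E_2$. Adding edges of $E_1$ to $J$ raises costs, so it can only raise $\theta_e$. Adding edges of $E_2$ can only lower $\theta_e$. This proves the claims about increments.

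For (6), add the edges of $J\setminus I$ one at a time. Bound each increment by its value when the whole opposite side is present. □

**Definition 3.1.** A family $\mathcal F$ is a *$\delta$-cover* of a monotone set function $\varphi$ if every set $A$ contains some $F\in\mathcal F$ with $\varphi(F)\ge\varphi(A)-\delta$. The function is *$(k,\delta)$-compressible* if it has a $\delta$-cover consisting of at most $4^k$ sets, each of size at most $k$.

**Lemma 3.2.** *With $\varepsilon$ and $k$ as in Corollary 2.1, both $\varphi_1$ and $\varphi_2$ are $(k,(2+\varepsilon)R_K)$-compressible.*

**Proof.** Take $\mathcal S$ from Corollary 2.1, and use all subsets of the sets $D(T)\cap E_i$ with $T\in\mathcal S$. There are at most $K2^k\le4^k$ of them. Given $A\subseteq E_i$, put $J=A\cup E_{3-i}$ and choose the best $T\in\mathcal S$ for $c^J$. By (4),
$$\varphi_i(A\cap D(T))\ge g(T,J)\ge\varphi_i(A)-(2+\varepsilon)R_K.\qquad\square$$

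### 3.2. Preprocessing and the ratio $2+\varepsilon$

We shall find a set $U$ of edges, of size polynomial in $K$ and $1/\varepsilon$, such that only the trees $T_I$ with $I\subseteq U$ need to be considered. The set is built from disjoint layers, a device also used in deletion-robust submodular maximization [16].

**Theorem 3.1.** *For $0<\varepsilon\le1$, a set of at most $K$ trees with deviation at most $(2+\varepsilon)R_K$ can be found deterministically in time $2^{O(\varepsilon^{-2}K\log^2(2K/\varepsilon))}$ times a polynomial in the input size. The degree of the polynomial is an absolute constant.*

**Proof.** We obtain ratio $2+2\varepsilon$; halving $\varepsilon$ gives the statement. Take $k$ from Corollary 2.1 and put $t=Kk$.

*Cores.* For $\eta>0$ and $F\subseteq E_i$, a *core* of $F$ is a set $C\subseteq F$ that maximizes $\varphi_i(C)-\eta|C|$. To find one, choose a tree $T$ maximizing
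$$g(T,E_{3-i})+\sum_{e\in F\cap D(T)}\max\{w_e-\eta,0\},$$
and take $C=\{e\in F\cap D(T):w_e>\eta\}$. The objective is affine in $T$, so this is one minimum spanning tree computation.

Adding an edge of $F$ to $C$ increases $\varphi_i$ by at most $\eta$. Removing an edge of $C$ decreases it by at least $\eta$. By submodularity, $\varphi_i(C)-\varphi_i(C')\ge\eta|C\setminus C'|$ for $C'\subseteq C$. Lemma 3.2 therefore gives
$$|C|\le k+3R_K/\eta.\tag{7}$$

*Preprocessing.* On each side $E_i$, remove $t+1$ cores in succession, each a core of the edges that remain. Try $\eta=2^j\varepsilon/(2t)$ for $j=0,1,\dots$, and stop at the first value for which all these cores have size at most $k+6t/\varepsilon$. By (7), we stop no later than the first $j$ with $2^j\ge R_K$. Hence
$$t\eta\le\varepsilon\max\{R_K,1/2\}.\tag{8}$$
Let $U$ be the union of the cores. Then $|U|=O(t^2/\varepsilon)$.

*Enumeration.* For every choice of $I_1,\dots,I_K\subseteq U$, each of size at most $k$, compute
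$$\beta(I_1,\dots,I_K)=\max_{J\subseteq E}\ \min_j\ \bigl(\psi(J)-\psi(I_j)+w(I_j\setminus J)\bigr).$$
Since $\psi$ is monotone, it suffices to examine the at most $2^t$ sets $J$ that contain $E\setminus\bigcup_jI_j$. Return $T_{I_1},\dots,T_{I_K}$ for a choice that minimizes $\beta$. By (5), their deviation is at most $\beta$. There are at most $(|U|+1)^t$ choices, which gives the stated time.

*Analysis.* Let $Z_1,\dots,Z_K$ be the trees of Corollary 2.1, repeated if necessary. Put $W=\bigcup_jD(Z_j)$ and $I_j=D(Z_j)\cap U$. Consider any $J\supseteq E\setminus\bigcup_jI_j$, and let $J'=J\setminus(W\setminus U)$.

Since $|W|\le t$, each side $E_i$ has a core $C_i$ disjoint from $W$, and this core lies in $J'$. Every edge of $E_i\setminus U$ was available when $C_i$ was chosen. By Lemma 3.1, adding such an edge to any superset of $C_i$ increases $\psi$ by at most $\eta$. Thus $\psi(J)\le\psi(J')+t\eta$.

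Choose $j$ with $r(Z_j,c^{J'})\le(2+\varepsilon)R_K$. Since $J'\cap D(Z_j)=J\cap I_j$, equation (4) gives
$$\psi(J')-(2+\varepsilon)R_K\le g(Z_j,J')=g(Z_j,I_j)-w(I_j\setminus J)\le\psi(I_j)-w(I_j\setminus J).$$
Hence $\beta(I_1,\dots,I_K)\le(2+\varepsilon)R_K+t\eta$. Now apply (8), together with integrality if $R_K=0$. □

### 3.3. Finding a small cover

To reach time polynomial in $K$, we need covers of $\varphi_1$ and $\varphi_2$. Listing all sets of size $k$ would take time $|E|^{O(\log K)}$. The following theorem avoids this for any monotone submodular function.

**Theorem 3.2.** *Let $\varphi$ be an integer-valued monotone submodular function on an $n$-element set $N$, given by a value oracle, and put $\Phi=\varphi(N)-\varphi(\emptyset)+2$. Given an integer $k\ge1$, a randomized algorithm returns $2^{O(k)}$ sets in time $2^{O(k)}\operatorname{poly}(n,\log\Phi)$. If $\varphi$ is $(k,\delta)$-compressible, these sets form a $(10\delta/3)$-cover with probability at least $9/10$. The algorithm does not need to know $\delta$.*

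The algorithm grows a subset of an unknown set $A$ through elements of large increment, as in the decomposition of Gupta et al. [10]. To limit the number of choices, it first screens out elements whose contribution can be supplied by a random set of small value. This step is in the spirit of the container method of Kleitman and Winston [13].

Start with $\mathcal F=\{\emptyset\}$, and perform rounds at the scales $\Delta_j=(20/21)^j\Phi$ for $j=1,2,\dots$. A completed round replaces $\mathcal F$. Stop when a round aborts, or after the first round with $\Delta_j<1/3$, and return the current $\mathcal F$.

Within a round of scale $\Delta$, we multiply $\varphi$ by $20k/\Delta$, and in the analysis we do the same to $\delta$. Thus $\Delta$ becomes $20k$. A round uses the following procedures, where $s$ is a repetition parameter fixed later.

*Trial at a set $I$.* Write $f(A)=\varphi(I\cup A)-\varphi(I)$, and define
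$$\pi_e=4^{-\lceil f(e)\rceil},\qquad H(Q)=\{e:\ f(e)\le23k,\ \ f(Q+e)-f(Q)\ge1\}.$$
Start with $Q=\emptyset$. While $f(Q)<22k$ and $\pi(H(Q))>22k$, add to $Q$ an element of $H(Q)$ drawn with probability proportional to $\pi_e$. The trial *succeeds* if it ends with $f(Q)<22k$. It then returns $H=H(Q)$, which satisfies $\pi(H)\le22k$.

*Walk from a set $I$.* Repeat the following step $23k$ times. Run up to $s$ trials at $I$, and abort the round if none succeeds. Otherwise take $H$ from the first successful trial. If $H$ is empty, end the walk. If not, add to $I$ an element of $H$ drawn with probability proportional to $\pi_e$. The walk *records* every set it visits, including the first, and all their one-element extensions.

*Pruning.* Start with $\mathcal F'=\emptyset$. A recorded set $I$ is *served* if it contains some $F\in\mathcal F'$ with $\varphi(F)\ge\varphi(I)-20k$. Go through the recorded sets. Whenever one is not served, insert all its subsets of size at most $k$ into $\mathcal F'$. Abort if it is still not served, or if more than $4^k$ recorded sets have caused insertions.

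A round makes $4^{552k}(n+s)$ independent walks from each member of $\mathcal F$, prunes the recorded sets, and replaces $\mathcal F$ by $\mathcal F'$.

In the next two lemmas, $\varphi$ is $(k,\delta)$-compressible and $\mathcal F^*$ is a fixed cover that witnesses this.

**Lemma 3.3.** (a) *If $\delta\le20k$, a trial succeeds with probability at least $3/4$.*

(b) *Suppose a trial at $I$ succeeds. If $A\supseteq I$ satisfies $f(A)\ge\delta+24k$, and $f(e)\le23k$ for all $e\in A$, then $\sum_{e\in A\cap H}f(e)\ge k$.*

**Proof.** (a) Each draw increases $f(Q)$ by at least 1, so there are at most $22k$ draws. Conditional on the past, a draw selects $e$ with probability at most $\pi_e/(22k)$. Summing over the times at which the elements of a fixed set $Z$ could be drawn, and using subadditivity of $f$, we get
$$\Pr[Z\subseteq Q]\le\prod_{e\in Z}\pi_e\le4^{-f(Z)}.$$
If the trial fails, take $F\in\mathcal F^*$ covering $I\cup Q$. Then $F\setminus I\subseteq Q$ and $f(F\setminus I)\ge22k-\delta\ge2k$. A union bound over $\mathcal F^*$ gives failure probability at most $4^k4^{-2k}\le1/4$.

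(b) Take $F\in\mathcal F^*$ covering $A$. It has at most $k$ elements, and those outside $H$ have increment less than 1 at $Q$. By submodularity,
$$24k\le f(F)\le f(Q)+\sum_{e\in F}\bigl(f(Q+e)-f(Q)\bigr)\le22k+k+\sum_{e\in A\cap H}f(e).\qquad\square$$

**Lemma 3.4.** *Let $I_0\subseteq A$ and $\varphi(I_0)\ge\varphi(A)-\delta-47k$. With probability at least $4^{-552k}$, a walk from $I_0$ either aborts or records a subset of $A$ of value at least $\tau=\varphi(A)-\delta-24k$.*

**Proof.** Call this event *good*. We may assume $\varphi(I_0)<\tau$. We prove the following by induction on $j\le23k$: if the walk is at $I\subseteq A$ with $j$ steps left, and the gap $x=\tau-\varphi(I)$ lies in $(0,j]$, then the good event has conditional probability at least $4^{-24x}$. The case $j=0$ is vacuous.

If some $e\in A$ has $f(e)\ge x$, then $I+e$ is recorded and we are done. Otherwise $f(e)<x\le23k$ for all $e\in A$, and $f(A)>\delta+24k$. An abort is good, so condition on a successful trial.

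Every $e\in A\cap H$ has $f(e)\ge1$. It is therefore drawn with probability at least $\pi_e/(22k)\ge4^{-2f(e)}/(22k)$, and it leaves a gap $x-f(e)\in(0,j-1]$. By induction, the inequality $4^y\ge y$, and Lemma 3.3(b), the probability of the good event is at least
$$\sum_{e\in A\cap H}\frac{4^{-2f(e)}}{22k}\,4^{-24(x-f(e))}\ \ge\ 4^{-24x}\sum_{e\in A\cap H}\frac{22f(e)}{22k}\ \ge\ 4^{-24x}.$$
The initial gap is at most $23k$, which proves the lemma. □

**Proof of Theorem 3.2.** Members of $\mathcal F$ have at most $k$ elements, so recorded sets have at most $24k+1$. Thus $|\mathcal F|\le4^k2^{24k+1}$ throughout. There are $O(\log\Phi)$ rounds. Since $\varphi$ is integer-valued, we may round $\delta$ down to an integer in the original units.

We claim that, with high probability, $\mathcal F$ is a $(\delta+2.2\Delta_j)$-cover after each completed round $j$. This holds initially, with $\Delta_0=\Phi$. In the units of round $j$, the incoming family is then a $(\delta+46.2k)$-cover. By Lemma 3.4 and a union bound over the $2^n$ sets $A$, the following holds except with probability $\exp(-s)$: either the round aborts, or the recorded sets form a $(\delta+24k)$-cover. Completed pruning then gives a $(\delta+44k)$-cover, as claimed.

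Next consider a round with $\Delta_j\ge\delta$. Each recorded set that causes an insertion brings a new member of $\mathcal F^*$ into $\mathcal F'$, and this member serves it. So pruning does not abort. By Lemma 3.3(a), each step of a walk aborts with probability at most $4^{-s}$.

Take $s$ to be a sufficiently large constant multiple of $k+n+\lceil\log\Phi\rceil$. The exceptional events above then have total probability at most $1/10$, and the running time is as stated. Suppose that none of them occurs.

If round $j+1$ aborts, then $\Delta_{j+1}<\delta$, so $\Delta_j<1.05\delta$ and the output is a $3.31\delta$-cover. If no round aborts, the final error is less than $\delta+1$, and hence at most $\delta$. □

### 3.4. Polynomial time algorithms

We use the following result of Archer [1]. Let $d$ be a nonnegative, possibly asymmetric distance on a finite set $\mathcal N$ that obeys the triangle inequality. In polynomial time one can find a set $\mathcal C\subseteq\mathcal N$ of at most $K$ points that minimizes $\max_{Y\in\mathcal N}\min_{X\in\mathcal C}d(X,Y)$ up to a factor $O(\log^*K)$.

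**Theorem 3.3.** *Let $K\ge2$. A randomized algorithm, running in time polynomial in $K$ and the input size, finds all of the following with probability at least $4/5$:*

(a) *$K^{O(1)}$ trees with deviation at most $14R_K$;*

(b) *$O(K\log K)$ trees with deviation at most $29R_K$;*

(c) *at most $K$ trees with deviation $O(\log^*K)\,R_K$.*

**Proof.** Take $\varepsilon=1/10$ in Lemma 3.2, so that $k=O(\log K)$ and $\delta=2.1R_K$. With probability at least $4/5$, Theorem 3.2 gives $7R_K$-covers $\mathcal F_1$ and $\mathcal F_2$ of $\varphi_1$ and $\varphi_2$. Put
$$\mathcal N=\{T_{I_1\cup I_2}:I_1\in\mathcal F_1,\ I_2\in\mathcal F_2\}.$$
Then $|\mathcal N|=K^{O(1)}$, and (5) and (6) give $R(\mathcal N)\le14R_K$. This proves (a).

For trees $X$ and $Y$, define
$$d(X,Y)=\max\{0,\ u(X\setminus Y)-l(Y\setminus X)\}=\max\{0,\ \max_c\,(c(X)-c(Y))\}.$$
The second expression shows that $d$ obeys the triangle inequality. Moreover,
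$$R(\mathcal S)=\max_Y\min_{X\in\mathcal S}d(X,Y),\tag{9}$$
where $Y$ ranges over all trees. Indeed, $r(X,c)\le d(X,T(c))$ for every $c$. Conversely, if $c$ equals $l$ on $Y$ and $u$ elsewhere, then $r(X,c)\ge d(X,Y)$ for all $X$.

For each member $Z$ of an optimal set, (9) provides $X\in\mathcal N$ with $d(X,Z)\le14R_K$. These at most $K$ trees reach every member of $\mathcal N$ within distance $15R_K$. In the other direction, any set that reaches all of $\mathcal N$ within distance $\rho$ has deviation at most $\rho+14R_K$. Archer's algorithm on $(\mathcal N,d)$ now proves (c).

For (b), run the greedy set cover algorithm on $\mathcal N$ for each distance $\rho$ that occurs. Keep the least $\rho$ for which it uses at most $K(1+\ln|\mathcal N|)$ trees. By the greedy bound, $\rho\le15R_K$. □

### 3.5. Lower bounds

The first result shows that the constant in Theorem 3.1 is best possible for matroids. It uses a hidden set of low rank, as in [9].

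**Proposition 3.1.** *Fix $K\ge1$ and $\alpha<2$. No randomized algorithm making polynomially many independence queries finds, on every matroid with interval costs, $K$ bases of deviation at most $\alpha R_K$ with probability at least $1/2$.*

**Proof.** Take $2n$ elements with intervals $[0,1]$, and let $A$ be a uniformly random set of $n$ of them. For a small fixed $\eta>0$, put $q=\lceil(1/2+\eta)n\rceil$. Declare $X$ independent if $|X|\le n$ and $|X\cap A|\le q$. As a direct summand, add $K$ parallel elements with intervals $[0,2n]$. The complement of $A$, combined with each extra element in turn, shows that $R_K\le q$.

Fix the algorithm's random choices, and run it with the constraint involving $A$ omitted. By Hoeffding's inequality, a fixed set of size at most $n$ violates that constraint with probability at most $\exp(-2\eta^2n)$. So with probability $1-o(1)$, the true oracle gives the same answers, and the complement of each output base among the $2n$ elements is independent.

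If the output omits an extra element, its deviation is at least $2n$. Otherwise each extra element lies in exactly one output base. Pick an output base $X$. Give cost zero to its extra element and to the $n$ ordinary elements outside $X$, and put all other costs at their upper bounds. The optimum is zero, while every output base costs at least $n$. Finally, $n/q>\alpha$ for small $\eta$ and large $n$. □

The second result shows that an efficient algorithm for fixed costs, which suffices when $K=1$, is not enough for larger $K$.

**Proposition 3.2.** *There is a 0–1 problem, solvable in polynomial time for all linear costs, for which no polynomial time algorithm finds three solutions with deviation within any finite factor of $R_3$, unless* NP = RP.

**Proof.** Let $a_1,\dots,a_n>0$ and $t$ be an integer subset sum instance with at most one solution. Such instances cannot be solved in polynomial time unless NP = RP, by [17] and the standard parsimonious reduction from satisfiability.

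Use elements $1,\dots,n$ with intervals $[-2a_i,2a_i]$, and elements $x,y,z$ with fixed costs $0$, $4t-2\sum_ia_i$ and $2t-1$. The feasible sets are $X=\{x\}$, $Y=\{y,1,\dots,n\}$, and $Z_A=\{z\}\cup A$ for $A\subseteq\{1,\dots,n\}$. Linear optimization over this family is immediate. In every scenario,
$$c(Z_A)-c(X)\ge2(t-a(A))-1,\qquad c(Z_A)-c(Y)\ge2(a(A)-t)-1.$$
Both bounds are attained when $A$ is at its lower bounds and the other elements are at their upper bounds.

If $a(A)\ne t$, then $Z_A$ is never optimal. Hence $R_3=0$. If $a(A)=t$, then $Z_A$ is the unique optimum in some scenario. Every set of deviation zero therefore reveals the solution, if there is one. □

## 4. Conclusion

The factor 2 of the midpoint theorem persists, up to an arbitrarily small loss, when one robust tree is replaced by $K$ trees. The trees needed lie within logarithmically many exchanges of the midpoint tree. For fixed $K$ and $\varepsilon$ this gives a polynomial time $(2+\varepsilon)$-approximation, and the constant is optimal for matroids in the oracle model. We do not claim that it is optimal for graphs.

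When $K$ is part of the input, we reduced the problem, at a constant loss, to an asymmetric $K$-center problem on $K^{O(1)}$ explicit trees. The exponents in this reduction are very large, so it is a complexity result rather than a practical method. We have not obtained a constant ratio with exactly $K$ trees in time polynomial in $K$. The iterated logarithm is unavoidable for general asymmetric $K$-center under a standard complexity assumption [6], so removing it would require further properties of the distance between trees.
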